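# Structural adaptation to arbitrary direction fields, with and without replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a periodic Gaussian field from its values on a grid of $M$ points in dimension $d$, observed with Gaussian noise. The field has regularity $H_1$. At each point it has a higher regularity $H_2\le 1$ along some $k$-dimensional subspace. These subspaces are unknown, and nothing is assumed about how they vary. For $k=d-1$, and so for surfaces, one sample path gives the same minimax rate as knowledge of the law of the field, in both the integrated and the uniform norm. The integrated rate is attained adaptively in polynomial time, without logarithmic loss. For $d\ge 4k$, and so for lines in dimension four, one sample path gives only the isotropic rate in the uniform norm. In that case we find the uniform-norm minimax rate, up to constants, for every number of replicates. The anisotropic rate requires polynomially many.

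**Keywords:** anisotropy; directional regularity; minimax rates; multivariate functional data; replication.

## 1. Introduction

A random surface that is smoother in one direction can be recovered faster than its worst regularity suggests, provided that the smoother is aligned with that direction. Kassi and Wang (2024) estimate the direction from replicated surfaces and then change the basis. Their definition lets the direction depend on the location. Their guarantees concern a constant direction, and a number of replicates lying between two powers of the number of design points. They leave higher dimensions open.

Two questions follow. Does a smoother direction at every point accelerate the rate by itself, without a model for the field of directions? And is replication needed to exploit it?

To describe the answers, suppose that we observe

$$
Y^{(j)}_m=X^{(j)}(t_m)+\sigma e^{(j)}_m,\qquad 1\le m\le M,\quad 0\le j\le N. \tag{1}
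$$

The $t_m$ form a regular grid, the errors are standard normal, and the $X^{(j)}$ are independent copies of a periodic Gaussian field. The target is $X^{(0)}$, and the other $N\ge0$ paths form the learning set. The field has regularity $H_1$, and regularity $H_2\in(H_1,1]$ along some $k$-plane through each point (Definition 2.1). Put

$$
\frac1{\omega_j}=\frac{d-j}{H_1}+\frac j{H_2},\qquad \varphi_j(x)=x^{-\frac{2\omega_j}{2\omega_j+1}},\qquad r_M=\varphi_k(M)\vee M^{-2H_1/d}. \tag{2}
$$

Thus $\varphi_0$ is the isotropic rate and $\varphi_k$ is the anisotropic one. The last term of $r_M$ is the resolution limit of the grid. Even when the law of $X$ is known, the worst-case squared risk is at least of order $r_M$ in $L^2$, and $r_M\log M$ in the uniform norm.

The contributions are the following.

(i) For $k=d-1$, both benchmarks are attained with $N=0$ (Theorem 4.1). The $L^2$ estimator runs in polynomial time for fixed $d$ and does not know the regularities. Its guarantee needs only second moments of $X$.

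(ii) For $d\ge4k$, the minimax squared uniform risk is of order

$$
\Big\{r_M+\varphi_0\big(M(1+N/\log M)\big)\Big\}\log M
$$

for all $N\ge 0$ (Theorem 4.2). With $O(\log M)$ replicates, the smoother directions do not improve the rate at all. A polynomial loss also occurs whenever $d-k\ge3$, for an explicit range of regularities.

(iii) Both statements have a geometric cause. Hyperplanes carrying different values cannot cross, so an arbitrary field of hyperplanes can be replaced locally, at each resolution, by a Lipschitz one (Lemma 3.1). In dimension four, by contrast, two Lipschitz functions can each be constant on a full line through every point, and yet differ only on a bounded set (Lemma 2.2).

### 1.1. Related work

Davies and Hall (1999) showed that the roughness of a stationary surface is the same in all directions except possibly one. Kassi, Klutchnikoff and Patilea (2025) estimate local regularities from replicated surfaces. The resolution limit of a common design appears in Cai and Yuan (2011).

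Anisotropic rates along known axes are classical (Kerkyacharian, Lepski and Picard, 2001). Unknown but constant directions are treated by Goldenshluger and Lepski (2009), by Lepski and Rebelles (2020) and, for pointwise lower bounds, by Serdyukova (2026).

The results we know for varying directions assume a smooth geometry. The closest is that of Juditsky, Lepski and Tsybakov (2009) on compositions $f\circ G$. If $f$ has smoothness $H_1$ and $G$ has smoothness $H_2/H_1\in(1,2]$, their exponent is that of $\varphi_{d-1}$. There, the smoothness of $G$ supplies a local single-index approximation. Baraud and Birgé (2014) treat compositions by model selection. Bandlet estimators use smooth geometric flows (Dossal, Le Pennec and Mallat, 2011). Wu and Maggioni (2026) consider functions that are constant on the normal fibres of a manifold of positive reach. Here no inner map, flow or manifold is assumed.

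Several tools are borrowed. The principle that non-crossing segments have Lipschitz directions is familiar from transport rays (Caffarelli, Feldman and McCann, 2002). The penalized selection argument follows Birgé and Massart (2001), and optimizing partitions by dynamic programming follows Donoho (1997). Identity (8) below is a nonlinear relative of the commuting-kernel device of Goldenshluger and Lepski (2009). Lemma 2.2 uses certificates of monotone Boolean functions (see Buhrman and de Wolf, 2002).

## 2. Directional regularity

### 2.1. Data setting and definition

Fix $d\ge2$, $1\le k\le d-1$, $0<H_1<H_2\le1$ and $L,\sigma>0$. Fields are defined on $\mathbb R^d$, are $\mathbb Z^d$-periodic and have continuous paths. Norms are taken over $[0,1)^d$. In (1), $M=n^d$ and the $t_m$ are the points of $n^{-1}\mathbb Z^d\cap[0,1)^d$. The $e_m^{(j)}$ are independent standard normal variables, independent of the fields. Write

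$$
\rho(t,s)=\big(\mathbb E|X(t)-X(s)|^2\big)^{1/2}.
$$

**Definition 2.1.** The class $\mathcal X_k$ consists of the laws of second-order fields such that:

* **(A)** $\rho(t,s)\le L|t-s|^{H_1}$ for all $t,s$;
* **(B)** for each $t$ there is a $k$-dimensional subspace $E_t$ with $\rho(t,t+v)\le L|v|^{H_2}$ for all $v\in E_t$.

The class $\mathcal G_k$ consists of the Gaussian laws in $\mathcal X_k$. Means are arbitrary and degenerate laws are allowed, so deterministic functions are included.

No condition is placed on $t\mapsto E_t$. The increments in (B) start at $t$, whereas those of Kassi and Wang are centred at $t$. The two conventions agree when $E_t$ is constant.

For $p\in\{2,\infty\}$, let

$$
\mathcal R_p(M,N)=\inf_{\widehat X}\ \sup_{\mathcal G_k}\ \mathbb E\|\widehat X-X^{(0)}\|_p^2 ,
$$

where $\widehat X$ may use all the data in (1). Throughout, $M$ is sufficiently large. The threshold for $M$ and the constants in $\lesssim$ and $\asymp$ depend only on $(d,H_1,H_2,L,\sigma)$, and never on $N$. We drop the superscript $(0)$ and put $\varepsilon=r_M^{1/2}$. By (2),

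$$
\varepsilon^{1/H_1}\ge 1/n,\qquad M\varepsilon^{2+1/\omega_k}\ge1. \tag{3}
$$

Let $\widetilde Y=\widetilde X+\zeta$ be the nearest-neighbour interpolant of the data, split into signal and noise. Let $\langle f\rangle_S$ be the Lebesgue average of $f$ over $S$. Every interpolation cell has volume $1/M$. Hence, for $\phi\in L^2$ and sets $S,S'$ of diameter less than one,

$$
\operatorname{Var}\int\zeta\phi\le\frac{\sigma^2\|\phi\|_2^2}M,\qquad 0\le\operatorname{Cov}(\langle\zeta\rangle_S,\langle\zeta\rangle_{S'})\le\frac{\sigma^2}{M|S|}. \tag{4}
$$

By (A) and (3), $\mathbb E|\widetilde X(t)-X(t)|^2\lesssim\varepsilon^2$ for every $t$. For Gaussian $X$ and each fixed $C$, we also have

$$
\mathbb E\sup_{\rho(t,s)\le C\varepsilon}|X(t)-X(s)|^2\lesssim\varepsilon^2\log M,\qquad\text{so}\qquad \mathbb E\|\widetilde X-X\|_\infty^2\lesssim\varepsilon^2\log M. \tag{5}
$$

Indeed, the mean contributes at most $C\varepsilon$ to each increment. The centred field has covering numbers $\mathcal N(u)\lesssim 1+u^{-d/H_1}$. Dudley's inequality bounds its expected supremum by a multiple of $\int_0^{C\varepsilon}\sqrt{\log \mathcal N(u)}\,du$ (van der Vaart and Wellner, 1996, Corollary 2.2.8). Gaussian concentration bounds the variance of that supremum by $C^2\varepsilon^2$.

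### 2.2. Examples

Let $W$ be a two-sided fractional Brownian motion of index $H_1$. The next two fields belong to $\mathcal G_{d-1}$ for a suitable $L$.

**Example (curved anisotropy).** Take $X=W\circ G$, where $G$ is periodic with a Lipschitz gradient, and suppose $H_2\le2H_1$. Any hyperplane $E_t$ orthogonal to $\nabla G(t)$ works.

**Example (grains).** Take countably many disjoint balls $B_i$ in the unit cube, with centres $c_i$, and arbitrary unit vectors $\nu_i$. Put $X(t)=\operatorname{dist}(t,B_i^c)\,W(\nu_i\cdot(t-c_i))$ on $B_i$, and $X=0$ elsewhere. The direction may change arbitrarily from grain to grain, at all scales.

The last example drives the lower bound in higher codimension. Write $x=(x_1,x_2,x_3,x_4)$, where the blocks $x_i$ are vectors of any positive dimensions. Put

$$
a_1=(1-|x_1|)_+,\qquad a_2=(1-|x_2|)_+,\qquad a_3=|x_3|\wedge1,\qquad a_4=|x_4|\wedge1,
$$

$$
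F_0=(a_1\wedge a_3)\vee(a_2\wedge a_4),\qquad F_1=(a_1\wedge a_3)\vee(a_2\wedge a_4)\vee(a_1\wedge a_2).
$$

**Lemma 2.2.** *The functions $F_0,F_1$ are 1-Lipschitz, take values in $[0,1]$, and satisfy:*

1. *$F_0(0)=0$ and $F_1(0)=1$.*
2. *$F_0(x)=F_1(x)$ whenever $\max_i|x_i|\ge1$.*
3. *For each $\iota\in\{0,1\}$ and each $x$, there is an index $i$ such that $F_\iota(x)$ is unchanged when $x_i$ is replaced by any other vector.*

*Proof.* The first assertions are immediate. For part 2, if $a_1=0$ or $a_2=0$, the extra term $a_1\wedge a_2$ vanishes. If $a_3=1$ then $F_0\ge a_1$, and if $a_4=1$ then $F_0\ge a_2$, so the extra term is again irrelevant.

For part 3, distributivity gives

$$
F_1=(a_1\vee a_2)\wedge(a_1\vee a_4)\wedge(a_2\vee a_3),\qquad F_0=F_1\wedge(a_3\vee a_4).
$$

So $F_\iota$ is both a maximum of minima of pairs and a minimum of maxima of pairs. For each $\iota$, every pair in the first representation shares an index with every pair in the second. Choose in each representation a pair that attains $F_\iota(x)$. Together they involve at most three indices. When the remaining block varies, the first pair keeps $F_\iota$ from decreasing and the second keeps it from increasing. ∎

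## 3. Methodology

In Sections 3.1–3.3, $k=d-1$ and only the target path is used. The propositions are proved in the Supplementary Material below.

### 3.1. Straightening the direction field

Let $\tau,h,R>0$. Call a continuous pseudometric $\rho$ on $\mathbb R^d$ **$(\tau,h,R)$-ruled** if:

* $\rho(t,s)\le\tau$ whenever $|t-s|\le h$;
* each $t$ has a hyperplane $E_t$ such that $\rho(t,s)\le\tau$ on the *leaf* $D_t=\{s\in t+E_t:|s-t|\le R\}$.

A function $f$ is ruled if $|f(t)-f(s)|$ is. Every law in $\mathcal X_{d-1}$ has an $(L\varepsilon,\varepsilon^{1/H_1},\varepsilon^{1/H_2})$-ruled pseudometric.

**Lemma 3.1.** *Let $\rho$ be $(\tau,h,R)$-ruled and fix $t_0$. There is a $(4/R)$-Lipschitz map $\nu:\mathbb R\to\mathbb R^d$, with $\nu(0)$ a unit normal to $E_{t_0}$, that has the following property. For $|v|\le R/16$, the equation $y=\nu(y)\cdot v$ has a unique solution $y(v)$, and*

$$
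|y(v)|\le\tfrac43|v|,\qquad \rho\big(t_0+v,\ t_0+y(v)\nu(0)\big)\le8\tau.
$$

*Proof.* Use orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ with $t_0=0$ and $E_0=\{y=0\}$. Put

$$
r=R/8,\qquad B=\{|x|\le2r\},\qquad \mathcal C=B\times[0,6r],\qquad p(y)=(0,y).
$$

The diameter of $\mathcal C$ is less than $R$. We use three observations.

(a) If $D_t$ meets $D_s$, then $\rho(t,s)\le2\tau$.

(b) Suppose that the graph of an affine function $\ell$ over $B$ lies in $D_s\cap\mathcal C$, that $t\in\mathcal C$, and that $D_t\cap D_s=\emptyset$. Then $t+E_t$ is the graph of an affine function $\ell_t$, and $\ell_t-\ell$ has no zero in $B$. Indeed, $(t+E_t)\cap\mathcal C\subset D_t$, so the hyperplane misses the graph of $\ell$ over $B$. In particular it is not vertical.

(c) An affine function $\ell\ge0$ on $B$ satisfies $|\nabla\ell|\le\ell(0)/(2r)$. Hence $\ell\le2\ell(0)$ on $B$, and $\ell(0)\le2\ell(x)$ for $|x|\le r$.

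Start with $y_0=0$ and $\ell_0=0$. Let $y_{i+1}$ be the smallest $y\in(y_i,3r]$ with $\rho(p(y),p(y_i))=3\tau$, if there is one. Since $y_{i+1}-y_i>h$, the construction stops at some index $I$.

By (a), the leaves of $p(y_i)$ and $p(y_{i+1})$ are disjoint. By induction using (b) and (c), the leaf of $p(y_i)$ contains the graph over $B$ of an affine function $\ell_i$, where

$$
\ell_i(0)=y_i,\qquad 0=\ell_0<\ell_1<\dots<\ell_I\le6r\quad\text{on }B.
$$

Put $m(y_i)=\nabla\ell_i$, interpolate linearly, and keep $m$ constant beyond $y_I$. Applying (c) to $\ell_{i+1}-\ell_i$ shows that $m$ is $1/(2r)$-Lipschitz.

Now let $|x|\le r$, $0\le y\le r$ and $t=(x,y+m(y)\cdot x)$. Let $i$ be the largest index with $y_i\le y$. The height of $t$ lies in $[0,3r/2]$. It is at least $\ell_i(x)$ and, if $i<I$, at most $\ell_{i+1}(x)$.

If $D_t$ meets the leaf of $p(y_i)$, or that of $p(y_{i+1})$ when $i<I$, then (a) gives $\rho(t,p(y_i))\le5\tau$.

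Otherwise (b) gives $\ell_t>\ell_i$ on $B$, and also $\ell_t<\ell_{i+1}$ if $i<I$. By (c), $\ell_t(0)\le3r$. The point $p(\ell_t(0))$ therefore belongs to $D_t$, and by construction it is within $\rho$-distance $3\tau$ of $p(y_i)$. So $\rho(t,p(y_i))\le4\tau$.

In both cases $\rho(t,p(y))\le8\tau$. Repeat the construction for $y\le0$ and put $\nu(y)=(-m(y),1)$. For $|v|\le R/16$, the map $y\mapsto\nu(y)\cdot v$ is a contraction with constant $1/4$. Its fixed point satisfies $|y(v)|\le\frac43|v|\le r$, and $v$ has the form $(x,y+m(y)\cdot x)$ with $y=y(v)$. ∎

### 3.2. Smoothing in the integrated norm

Let $1/b$ and $J$ be powers of two between $1$ and $M$. Divide $[0,1)^d$ into cubes of side $b$ and diameter $\lambda=b\sqrt d$. A **fan** is a sequence $(\nu_j)_{|j|\le J}$ in $(2J\sqrt d)^{-1}\mathbb Z^d$ such that

$$
|\nu_0|\le2,\qquad|\nu_{j+1}-\nu_j|\le1/J.
$$

On a cube with centre $t_0$, the functions $A_j(t)=\nu_j\cdot(t-t_0)-j\lambda/J$ decrease strictly in $j$. They divide the cube into the cells $\{A_j\ge0>A_{j+1}\}$ and the two end cells $\{A_{-J}<0\}$ and $\{A_J\ge0\}$.

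A model $\Pi$ consists of $b$, $J$ and one fan for each cube. It has at most $K(\Pi)=b^{-d}(2J+2)$ cells. There are $O(J^d)$ choices for $\nu_0$ and $O(1)$ choices for each increment. So there are at most $e^{A(2J+2)}$ fans, for some $A=A(d)$, and

$$
\sum_\Pi e^{-(A+1)K(\Pi)}\le\sum_{b,J}e^{-b^{-d}(2J+2)}\le1. \tag{6}
$$

The bounded cost of each increment is what avoids a logarithm.

Let $P_\Pi$ denote averaging over the cells of $\Pi$. Define $\widehat X=P_{\widehat\Pi}\widetilde Y$, where

$$
\widehat\Pi\in\arg\min_\Pi\Big\{\|\widetilde Y-P_\Pi\widetilde Y\|_2^2+16(A+2)\sigma^2K(\Pi)/M\Big\}. \tag{7}
$$

**Proposition 1.** *The estimator (7) satisfies $\sup_{\mathcal X_{d-1}}\mathbb E\|\widehat X-X\|_2^2\lesssim r_M$.*

For fixed $(b,J)$, the criterion separates over cubes. Within a cube it is a sum of terms, each involving at most two consecutive $\nu_j$. Its minimization is a shortest-path problem with $O(J^{d+1})$ vertices, whose costs are computed from integrals of step functions over polytopes. For fixed $d$, the estimator thus takes polynomially many arithmetic operations in $M$.

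### 3.3. Identification from averages

Uniform recovery needs more. Two ruled functions that differ at one point must also differ, on average, over a set of the anisotropic volume.

**Lemma 3.2.** *There are $c_0,C>0$, depending only on $d$, with the following property. Let $h\le c_0R$ and $q=\lceil1/(c_0h)\rceil$. Let $\mathcal P$ be the family of parallelepipeds with vertices in $q^{-1}\mathbb Z^d$, diameter at most $R$ and volume at least $c_0hR^{d-1}$. If $f$ and $g$ are periodic and $(\tau,h,R)$-ruled, then*

$$
\|f-g\|_\infty\le C\tau+6\max_{P\in\mathcal P}|\langle f-g\rangle_P|.
$$

*Proof.* Put $w=f-g$ and $D=\|w\|_\infty$. We may exchange $f$ and $g$, move the origin and subtract a common constant. So assume $f(0)=D$ and $g(0)=0$.

Apply Lemma 3.1 at $0$ to $f$ and to $g$. Let $\nu_1,\nu_2$ be the resulting unit normals, and let $\theta\in[0,1]$ be the sine of the angle between them. Put $b=\eta R$ and $a=\theta b$. We choose $\eta=\eta(d)$ small, and then $c_0\le\eta$ small. Constants in $O(\cdot)$ depend only on $d$.

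If $|t|\le R$, projecting $t$ on the relevant leaf shows that

$$
|\nu_1\cdot t|=O(h)\ \Rightarrow\ f(t)=D+O(\tau),\qquad |\nu_2\cdot t|=O(h)\ \Rightarrow\ g(t)=O(\tau).
$$

*Case $a\le h$.* Let $P_0$ be a box centred at $0$, with half-side $h$ along $\nu_1$ and half-sides $b$ in $\nu_1^\perp$. On $P_0$ we have $|\nu_2\cdot t|\le h+\theta b\sqrt d=O(h)$. Therefore $D=\langle w\rangle_{P_0}+O(\tau)$.

*Case $a>h$.* Let $e_1,e_2$ be the basis of $\operatorname{span}(\nu_1,\nu_2)$ dual to $\nu_1,\nu_2$, so that $|e_i|=1/\theta$. Write $t=u_1e_1+u_2e_2+z$, where $z$ ranges over a centred cube of half-side $b$ in the orthogonal complement. For $|u_1|,|u_2|\le4a$ we have $|t|=O(\eta R)\le R/16$.

Fix $u_2$ and $z$, and write $t(u)$ for the point with $u_1=u$. Let $\nu(\cdot)$ and $y(\cdot)$ be the maps given by Lemma 3.1 for $f$. Then $\psi(u)=y(t(u))$ solves

$$
\psi(u)=u+\{\nu(\psi(u))-\nu_1\}\cdot t(u).
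$$

This gives $|\psi(u)-u|=O(\eta)|\psi(u)|$, so $|\psi(u)|\le2|u|\le 8a$. Subtracting the equations at $u$ and $u'$ gives

$$
|\psi(u)-\psi(u')-(u-u')|\le O(\eta)|\psi(u)-\psi(u')|+\frac{32a}{R\theta}|u-u'|.
$$

Since $a/(R\theta)=\eta$, the map $\psi$ is Lipschitz on $[-4a,4a]$, with $\psi(0)=0$ and $\psi'=1+O(\eta)$ almost everywhere.

Put $F(y)=f(y\nu_1)$. By Lemma 3.1, $|f(t(u))-F(\psi(u))|\le8\tau$. When $u_2=0$ and $z=0$, the point $t(u)$ lies on the leaf of $g$ at $0$, where $|f|\le D+\tau$. The range of $\psi$ contains $[-2a,2a]$, so $|F|\le D+9\tau$ on that interval. A change of variables now gives, for every $u_2$ and $z$ as above,

$$
\frac1{2a}\int_{-a}^af(t(u))\,du=\overline F+O(\tau+\eta D),\qquad \overline F=\frac1{2a}\int_{-a}^aF.
$$

The same argument applies to $g$, because $|g|\le2D+\tau$ on the leaf of $f$ at $0$. So the average of $g$ over $|u_2|\le a$ equals $\overline G+O(\tau+\eta D)$, where $\overline G$ does not depend on $(u_1,z)$.

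Let $P_3$ be the parallelepiped $|u_1|,|u_2|\le a$, and let $P_i=P_3\cap\{|u_i|\le h\}$ for $i=1,2$. By Fubini's theorem, up to errors $O(\tau+\eta D)$,

$$
\langle w\rangle_{P_1}=D-\overline G,\qquad\langle w\rangle_{P_2}=\overline F,\qquad\langle w\rangle_{P_3}=\overline F-\overline G.
$$

Hence

$$
D=\langle w\rangle_{P_1}+\langle w\rangle_{P_2}-\langle w\rangle_{P_3}+O(\tau+\eta D). \tag{8}
$$

*Rounding.* In both cases, each $P_i$ contains the ball of radius $h$ about $0$, has diameter $O(\eta R)$, and has volume at least $2^dhb^{d-1}$. Round one vertex and the edge vectors to the lattice. For $c_0$ small, this produces $P_i'$ within Hausdorff distance $\eta h$ of $P_i$. Comparing support functions gives $(1-\eta)P_i\subset P_i'\subset(1+\eta)P_i$. So $P_i'\in\mathcal P$, and the average of $w$ changes by $O(\eta D)$.

We obtain $D\le3\max_{\mathcal P}|\langle w\rangle_P|+O(\tau+\eta D)$. For $\eta$ small, the term $O(\eta D)$ is at most $D/2$. ∎

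Take $h=\varepsilon^{1/H_1}$ and $R=\varepsilon^{1/H_2}$. Among the pairs $(f,\tau)$ with $f$ periodic and $(\tau,h,R)$-ruled, let $(\widehat X,\widehat\tau)$ minimize

$$
\tau+\max_{P\in\mathcal P}|\langle f-\widetilde Y\rangle_P| \tag{9}
$$

to within $\varepsilon$. Taking the first such pair in a fixed countable dense set of admissible pairs makes the choice measurable.

**Proposition 2.** *The estimator (9) satisfies $\sup_{\mathcal G_{d-1}}\mathbb E\|\widehat X-X\|_\infty^2\lesssim r_M\log M$.*

### 3.4. Using the learning set

Now let $k$ be arbitrary. Put

$$
M_N=M(1+N/\log M),\qquad\delta^2=r_M\vee\varphi_0(M_N),\qquad h=\delta^{1/H_1},\qquad R=\delta^{1/H_2}.
$$

At a grid point $t$, let $B$ be the ball of radius $h$. A *plate* is the $h$-neighbourhood of a $k$-dimensional disc of radius $R$ centred at $t$. We restrict its direction to a minimal $h$-net of the $k$-dimensional subspaces.

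Let $C_0$ be a large constant. If $N\le C_0\log M$, set $\widehat S=B$. Otherwise let $\widehat S$ be a plate minimizing

$$
\sum_{j=1}^N\big(\langle\widetilde Y^{(j)}\rangle_S-\langle\widetilde Y^{(j)}\rangle_B\big)^2. \tag{10}
$$

Put $\widehat X(t)=\langle\widetilde Y^{(0)}\rangle_{\widehat S}$, and extend by nearest-neighbour interpolation.

**Proposition 3.** *For all $k$ and $N$, this estimator satisfies $\sup_{\mathcal G_k}\mathbb E\|\widehat X-X\|_\infty^2\lesssim\{r_M+\varphi_0(M_N)\}\log M$.*

## 4. Minimax rates

The first lower bound holds for a single known law.

**Proposition 4.** *For every $k$ and $M$, there is a law in $\mathcal G_k$, with constant $E_t$, under which every estimator satisfies, for every $N$,*

$$
\mathbb E\|\widehat X-X\|_2^2\gtrsim r_M,\qquad\mathbb E\|\widehat X-X\|_\infty^2\gtrsim r_M\log M.
$$

The second measures the cost of not knowing the directions. Put $\kappa=k\wedge\lfloor(d-k)/3\rfloor$.

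**Proposition 5.** *If $d-k\ge3$, then $\mathcal R_\infty(M,N)\gtrsim\varphi_{k-\kappa}(M_N)\log M$ for every $N\ge0$.*

**Theorem 4.1 (codimension one).** *In the setting of Section 2.1, let $k=d-1$. Uniformly in $N\ge0$,*

$$
\mathcal R_2(M,N)\asymp r_M,\qquad\mathcal R_\infty(M,N)\asymp r_M\log M.
$$

*The first rate is attained over the larger class $\mathcal X_{d-1}$ by the estimator (7). This estimator uses one sample path and the value of $\sigma$, but not $H_1$, $H_2$ or $L$.*

*Proof.* Combine Propositions 1, 2 and 4. ∎

**Theorem 4.2 (higher codimension).** *In the setting of Section 2.1, the following hold.*

1. *If $d\ge4k$, then uniformly in $N\ge0$,*
$$
\mathcal R_\infty(M,N)\asymp\Big\{r_M+\big[M(1+N/\log M)\big]^{-\frac{2H_1}{2H_1+d}}\Big\}\log M.
$$
*In particular, $\mathcal R_\infty(M,N)\lesssim r_M\log M$ if and only if $N\gtrsim M^\vartheta\log M$, where*
$$
\vartheta=\min\Big\{\frac{k(1/H_1-1/H_2)}{2+1/\omega_k},\ \frac{2H_1}d\Big\}>0.
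$$

2. *If $d-k\ge3$ and $2H_1>(k-\kappa)(1-H_1/H_2)$, then attaining the rate $r_M\log M$ requires $N$ to be at least a positive power of $M$.*

*Proof.* If $d\ge4k$, then $\kappa=k$, and Propositions 3, 4 and 5 give the rate. Moreover, $\varphi_0(M_N)\lesssim\varepsilon^2$ is equivalent to

$$
1+N/\log M\gtrsim M^{-1}\varepsilon^{-2-d/H_1}=M^\vartheta.
$$

In part 2, the inequality on the regularities is equivalent to $H_1(2+1/\omega_{k-\kappa})>d$. Together with $\kappa\ge1$, it shows that $\varphi_{k-\kappa}(M)$ exceeds both terms of $r_M$ by a power of $M$. Apply Proposition 5. ∎

For surfaces with $(H_1,H_2)=(0.5,0.8)$, the values simulated by Kassi and Wang, the integrated risk improves from $M^{-1/3}$ to $M^{-8/21}$ without a learning set.

For $d=4$, $k=1$ and $(H_1,H_2)=(1/2,1)$, the squared uniform risk from one path is of order $M^{-1/5}\log M$. It reaches $M^{-2/9}\log M$ exactly when $N\gtrsim M^{1/9}\log M$.

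## 5. Conclusion and discussion

### 5.1. The role of replication

For surfaces, a smoother direction through every point is enough to accelerate the rate. The direction need not be constant or continuous, and a learning set can improve only the constant in the minimax risk. When $d\ge4k$, the two fields built from $F_0$ and $F_1$ differ only on a set of the isotropic size. The replicates must then supply the information that the target path lacks.

### 5.2. Remaining cases

For $d-k=2$, which includes fibres in three dimensions, we do not know whether one path attains $r_M\log M$ in general. For $3\le d-k<3k$, our uniform-norm bounds need not match. We have not determined the integrated risk for $d-k\ge2$. Finally, the uniform-norm estimators use $H_1$ and $H_2$, and no efficient algorithm is claimed for (9).

## Supplementary Material

### S.1. Proof of Proposition 1

*Approximation.* Put $h=\varepsilon^{1/H_1}$ and $R=\varepsilon^{1/H_2}$. Choose the largest dyadic $b$ with $\lambda\le R/8$, and then the smallest dyadic $J\ge1$ with $2\lambda/J\le h$. By (3), these values are admissible and

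$$
K=b^{-d}(2J+2)\lesssim(hR^{d-1})^{-1}\le M\varepsilon^2.
$$

Apply Lemma 3.1 to $\rho$ at the centre $t_0$ of each cube. Let $\nu_j$ be a lattice point nearest to $\nu(j\lambda/J)$. The rounding error is at most $1/(4J)$, so

$$
|\nu_{j+1}-\nu_j|\le\frac{4\lambda}{RJ}+\frac1{2J}\le\frac1J.
$$

Thus $(\nu_j)$ is a fan.

For $t=t_0+v$ in the cube, the function $y\mapsto\nu(y)\cdot v-y$ decreases at rate at least $3/4$ and vanishes at $y(v)$. At $j\lambda/J$ it differs from $A_j(t)$ by at most $\lambda/(8J)$. Consequently

$$
A_j(t)\ge0\ \Rightarrow\ y(v)\ge(j-\tfrac16)\lambda/J,\qquad A_j(t)<0\ \Rightarrow\ y(v)\le(j+\tfrac16)\lambda/J.
$$

Since $|y(v)|\le2\lambda/3$, the end cells are empty. On any other cell, $y(v)$ varies by at most $2\lambda/J\le h$. By Lemma 3.1, that cell has $\rho$-diameter at most $17L\varepsilon$.

The resulting model $\Pi$ depends only on the law of $X$. Jensen's inequality gives $\mathbb E\|X-P_\Pi X\|_2^2\le(17L\varepsilon)^2$. Therefore $\mathbb E\|\widetilde X-P_\Pi\widetilde X\|_2^2\lesssim\varepsilon^2$.

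*Selection.* Put $g=P_\Pi\widetilde X$, and write $\operatorname{pen}$ for the penalty in (7). Let $T_{\Pi'}$ be the norm of the projection of $\zeta$ on the sum of the ranges of $P_\Pi$ and $P_{\Pi'}$. By minimality,

$$
\|\widehat X-\widetilde X\|_2^2\le\|g-\widetilde X\|_2^2+2T_{\widehat\Pi}\|\widehat X-g\|_2+\operatorname{pen}(\Pi)-\operatorname{pen}(\widehat\Pi).
$$

Using $2xy\le4x^2+y^2/4$ and the triangle inequality, we obtain

$$
\tfrac12\|\widehat X-\widetilde X\|_2^2\le\tfrac32\|g-\widetilde X\|_2^2+\operatorname{pen}(\Pi)+\max_{\Pi'}\{4T_{\Pi'}^2-\operatorname{pen}(\Pi')\}.
$$

By (4), $\mathbb E\exp\{MT_{\Pi'}^2/(4\sigma^2)\}\le2^{(K+K(\Pi'))/2}\le e^{K+K(\Pi')}$. Jensen's inequality and (6) give

$$
\mathbb E\max_{\Pi'}\Big\{\frac{MT_{\Pi'}^2}{4\sigma^2}-(A+2)K(\Pi')\Big\}\le\log\sum_{\Pi'}e^{K-(A+1)K(\Pi')}\le K.
$$

So the maximum in the preceding display has expectation at most $16\sigma^2K/M\lesssim\varepsilon^2$. Adding $\mathbb E\|\widetilde X-X\|_2^2\lesssim\varepsilon^2$ completes the proof. ∎

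### S.2. Proof of Proposition 2

For large $M$ we have $h\le c_0R$ and $R<1$. Put

$$
Z=\varepsilon+\sup_{\rho(t,s)\le L\varepsilon}|X(t)-X(s)|,\qquad T=\max_{P\in\mathcal P}|\langle X-\widetilde Y\rangle_P|.
$$

The sample path $X$ is $(Z,h,R)$-ruled. So the value of (9) at $(\widehat X,\widehat\tau)$ is at most $Z+T+\varepsilon$. Both $X$ and $\widehat X$ are $(Z\vee\widehat\tau,h,R)$-ruled, and Lemma 3.2 gives

$$
\|\widehat X-X\|_\infty\lesssim Z+T.
$$

Up to integer translations, $\mathcal P$ has $M^{O(1)}$ elements. By (3) and (4), each $\langle\zeta\rangle_P$ is centred Gaussian with variance $O(\varepsilon^2)$. Hence $\mathbb E\max_P\langle\zeta\rangle_P^2\lesssim\varepsilon^2\log M$. With (5), this gives $\mathbb E(Z+T)^2\lesssim\varepsilon^2\log M$. ∎

### S.3. Proof of Proposition 3

Fix a grid point $t$. Write $V_S=\langle\widetilde Y\rangle_S$ for a generic replicate, and $\|\cdot\|$ for the $L^2$ norm of a random variable. By the definition of $\delta$, every plate $S$ satisfies

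$$
\frac1{M|S|}\lesssim\frac1{Mh^{d-k}R^k}\le\delta^2,\qquad\text{and}\qquad\frac1{M|B|}\lesssim\delta^2\Big(1+\frac N{\log M}\Big). \tag{11}
$$

Suppose first that $N\le C_0\log M$. Then (A), (4) and (11) give $\|V_B-X(t)\|\lesssim\delta$. The errors at the $M$ grid points are Gaussian, so their maximum has second moment $O(\delta^2\log M)$. The result follows from (5).

Now let $N>C_0\log M$. Let $S_*$ be a plate whose direction is nearest to $E_t$. Every point of $S_*$ is within $O(h)$ of the disc of radius $R$ about $t$ in $t+E_t$. Hence $\rho(s,t)\lesssim\delta$ on $S_*$, and $\|V_{S_*}-X(t)\|\lesssim\delta$. Put

$$
U_S=V_S-V_{S_*},\qquad W=V_{S_*}-V_B.
$$

The signal part of $W$ has norm $O(\delta)$, and the signal part of $U_S$ has norm at most $\|U_S\|$. Each of the four noise covariances in $\mathbb EU_SW$ involves a plate. So (4) and (11) give

$$
|\mathbb EU_SW|\lesssim\delta\|U_S\|+\delta^2,\qquad\|W\|^2\lesssim\delta^2N/\log M.
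$$

For Gaussian variables $U,V$, not necessarily centred, the product $UV$ is sub-exponential with norm $O(\|U\|\|V\|)$. By Bernstein's inequality, for $x\le N$, the mean of $N$ independent copies of $UV$ is within $C\|U\|\|V\|\sqrt{x/N}$ of $\mathbb EUV$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Sections 2.7–2.8).

There are $M^{O(1)}$ pairs $(t,S)$. Take $x$ to be a large multiple of $\log M$, and then take $C_0$ large. Write $\mathbb E_N$ for the mean over the learning set. With probability at least $1-M^{-2}$, for all $(t,S)$,

$$
\mathbb E_NU_S^2\ge\tfrac12\|U_S\|^2,\qquad|\mathbb E_NU_SW|\lesssim\delta\|U_S\|+\delta^2.
$$

Comparing (10) at $\widehat S$ and at $S_*$ gives $\mathbb E_NU_{\widehat S}^2+2\mathbb E_NU_{\widehat S}W\le0$. On the event above, the selected plate $S=\widehat S$ therefore satisfies $\|U_S\|\lesssim\delta$.

Condition on the learning set. The errors $\widehat X(t_m)-X(t_m)$ are then Gaussian. Their $L^2$ norms are $O(\delta)$ on the event above, and $O(1)$ off it, by (A) and (11). So their maximum has second moment $O((\delta^2+M^{-2})\log M)$. Since $\delta^2\ge M^{-1}$, (5) completes the proof. ∎

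### S.4. Proof of Proposition 4

Put $p_i=\lceil\varepsilon^{-1/H_1}\rceil$ for $i\le d-k$, and $p_i=\lceil\varepsilon^{-1/H_2}\rceil$ for $i>d-k$. By (3), all $p_i\le n$. Divide the unit cube into boxes $Q$ with sides $1/p_i$. With independent standard normal $\xi_Q$ and a small constant $c$, set

$$
X(t)=c\,\varepsilon\,\xi_Q\prod_{i=1}^d\operatorname{dist}(p_it_i,\mathbb Z),\qquad t=(t_1,\dots,t_d)\in Q.
$$

The field vanishes on the boundaries of the boxes, so

$$
\rho(t,s)\lesssim c\,\varepsilon\Big(1\wedge\sum_ip_i|t_i-s_i|\Big).
$$

Since $1\wedge u\le u^H$ for $0<H\le1$, conditions (A) and (B) hold for $c$ small, with $E_t$ spanned by the last $k$ coordinates.

The learning set is independent of the target. Given the data, the $\xi_Q$ are independent Gaussian variables with variances $(1+I_Q)^{-1}$, where $I_Q$ is $\sigma^{-2}$ times the sum of $\mathbb EX^2$ over the grid points in $Q$.

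If $\varepsilon=n^{-H_1}$, then $p_1=n$ and $I_Q=0$. Otherwise $M\varepsilon^{2+1/\omega_k}=1$ and $Q$ contains at most $2^dM\varepsilon^{1/\omega_k}$ grid points, so $I_Q\lesssim1$. In both cases the posterior variances are bounded below. Integrating the posterior variance of $X(t)$ gives the first bound.

At the centre of $Q$, the field equals $2^{-d}c\varepsilon\xi_Q$. The number of boxes is at least a positive power of $M$. An interval of given length has the largest Gaussian probability when it is centred at the mean. So, for any estimates $\widehat\xi_Q$, the variable $\max_Q|\widehat\xi_Q-\xi_Q|$ stochastically dominates the largest absolute value of the centred posterior variables. The latter has second moment at least of order $\log M$. ∎

### S.5. Proof of Proposition 5

Put $\delta^2=\varphi_{k-\kappa}(M_N)$, $h=\delta^{1/H_1}$ and $p=\lceil\delta^{-1/H_2}\rceil$. If $h<1/n$, then $\delta\le\varepsilon$ and Proposition 4 applies. So assume $h\ge1/n$, which also gives $p\le n$.

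*The laws.* Write $t=(x,z)$ with $z\in\mathbb R^{k-\kappa}$. The dimension of $x$ is $d-k+\kappa\ge4\kappa$. Split $x$ into four blocks, each of dimension at least $\kappa$.

Divide the unit cube into $p^d$ cubes $Q$, with centres $t_Q=(x_Q,z_Q)$. Let $\chi(t)$ be the product, over all coordinates $t_i$ of $t$, of $\operatorname{dist}(pt_i,\mathbb Z)$. For each family of states $\iota=(\iota_Q)\in\{0,1\}^{p^d}$, define

$$
X(t)=c\,\delta\,\xi_Q\,\chi(t)\,F_{\iota_Q}\Big(\frac{x-x_Q}h\Big),\qquad t\in Q,
$$

where the $\xi_Q$ are independent standard normal variables.

The field vanishes on the boundaries of the cubes, and $p\lesssim1/h$. Hence $\rho(t,s)\lesssim c\delta(1\wedge|t-s|/h)$, which gives (A) for $c$ small.

For $t\in Q$, let $E_t$ be spanned by the $z$-coordinates and by $\kappa$ coordinates of the block supplied by Lemma 2.2(3). Let $v\in E_t$. If $t+v\in Q$, only the factor $\chi$ changes between $t$ and $t+v$. Otherwise both points are within $|v|$ of the boundaries of their cubes. In either case $\rho(t,t+v)\lesssim c\delta(1\wedge p|v|)$, which gives (B). So all these laws belong to $\mathcal G_k$.

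*Information about one state.* Put $\Delta_Q(t)=c\delta\chi(t)(F_1-F_0)((x-x_Q)/h)$ on $Q$. By Lemma 2.2, $\Delta_Q(t_Q)=2^{-d}c\delta$, and $\Delta_Q$ vanishes unless every block of $x-x_Q$ has norm less than $h$. Therefore

$$
\sum_{t_m\in Q}\Delta_Q(t_m)^2\lesssim c^2\delta^2Mh^{d-k+\kappa}p^{-(k-\kappa)}\le c^2M/M_N. \tag{12}
$$

Draw the states independently and uniformly. Reveal all the coefficients $\xi_Q^{(j)}$, $0\le j\le N$, to the statistician; this can only reduce the Bayes risk. Given the coefficients, the cubes are independent Gaussian two-point testing problems. The optimal error probability in $Q$ is $\Phi(-s_Q/2)$, where $\Phi$ is the standard normal distribution function and

$$
s_Q^2=\sigma^{-2}\sum_{t_m\in Q}\Delta_Q(t_m)^2\ \sum_{j=0}^N(\xi_Q^{(j)})^2.
$$

*Large coefficients.* Since $\delta^2\le\varphi_{k-\kappa}(M)$, there is $\gamma>0$, independent of $c$ and $N$, with $p^d\ge M^{3\gamma}$. Call $Q$ *marked* if

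$$
\gamma\log M\le(\xi_Q^{(0)})^2\le4\gamma\log M,\qquad\sum_{j=1}^N(\xi_Q^{(j)})^2\le2N.
$$

Cubes are marked independently. By the normal tail estimate and Markov's inequality, each is marked with probability at least $M^{-\gamma}/2$.

For a marked cube, (12) gives $s_Q^2\lesssim c^2\log M$. Fix $c$ so small that $s_Q^2\le\gamma\log M$. Then $\Phi(-s_Q/2)\gtrsim e^{-s_Q^2}\ge M^{-\gamma}$.

The posterior of the states is a product measure. Given the coefficients, any rule thus identifies the states of all marked cubes with probability at most $\prod_{Q\text{ marked}}\{1-\Phi(-s_Q/2)\}$. For some $c'>0$, the expectation of this product is at most

$$
(1-c'M^{-2\gamma})^{p^d}\le\exp(-c'M^\gamma)\le\tfrac12.
$$

An estimator $\widehat X$ defines such a rule: in each cube, choose the state whose value at $t_Q$ is nearer to $\widehat X(t_Q)$. An error in a marked cube forces

$$
\|\widehat X-X\|_\infty\ge2^{-d-1}c\,\delta\sqrt{\gamma\log M}.
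$$

This happens with probability at least $1/2$. The Bayes risk, and hence the minimax risk, is at least of order $\delta^2\log M$. ∎
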